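\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite,url}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tSM}{t_{\mathrm{SM}}}
\newcommand{\bP}{\mathbf{P}}
\DeclareMathOperator{\df}{def}

\title{When Knowing the Number of Defectives Does Not Help: A Plotkin Bound for Separable Matrices with Polynomially Many Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $d$-separable matrix identifies any set of exactly $d$ defectives among $n$ elements with non-adaptive tests. For fixed $d$, the best known separable matrices need markedly fewer tests than the best known disjunctive matrices. We prove that this advantage disappears in several ranges in which $d\to\infty$ and $n$ is polynomial in $d$. For $d<n\le(1-\eps)d^2$, the minimum number of tests is $n-1$, and this range is asymptotically the largest possible. For every fixed $j\ge1$ and $n\gg d^{j+1}$, at least $(4j-o(1))d^2$ tests are needed. In particular, the optimum is $(4+o(1))d^2$ for $d^2\ll n\le 8d^3$. For $d^{j+1}\ll n\le d^{j+2}$, the disjunctive matrix of Kautz and Singleton is asymptotically optimal among all $d$-separable matrices whose column weights do not exceed its own. The asymptotic bounds remain valid if a disjunctive matrix may report a bounded number of false positives.
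\end{abstract}

\section{Introduction}\label{sec:intro}

In group testing, which goes back to Dorfman~\cite{dorfman}, a few of $n$ elements are \textit{defective}, and a test tells whether a chosen subset contains one of them. We study the \textit{non-adaptive combinatorial} model: all $t$ tests are fixed in advance, and the defectives must be found without error. See~\cite{duhwang,ajs} for surveys.

A scheme in this model is a binary $t\times n$ matrix. A \textit{$d$-separable matrix} ($d$-SM) only has to distinguish sets of exactly $d$ defectives, and it comes with no efficient decoder. A \textit{$d$-disjunctive matrix} ($d$-DM) handles any number of defectives up to $d$ and is decoded in time $O(tn)$. Several other families lie between these two. The basic question about this hierarchy is whether the weaker requirements really save tests, or only make better bounds easier to prove.

\subsection{Related works}

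Separable and disjunctive matrices were introduced by Kautz and Singleton~\cite{ks}, who also built disjunctive matrices from Reed--Solomon codes. Their construction is order-optimal in part of the probabilistic model~\cite{inan}. Intermediate families with fast decoding were proposed in~\cite{fan,vorobyev}.

Goshkoder, Polyanskii and Vorobyev~\cite{gpv} compare these families for fixed $d$ and $n\to\infty$ by random coding. For $d=6$, the achievable rates that they list are $0.037$ for exactly $d$ defectives, $0.028$ for at most $d$ defectives, and $0.019$ for $d$-DM. This suggests that knowing the number of defectives can save about half of the tests. The classical upper bounds on the rate are also a factor of two apart: they are $(4+o(1))\frac{\log_2 d}{d^2}$ for $d$-SM and $(2+o(1))\frac{\log_2 d}{d^2}$ for $d$-DM, see~\cite{dr82,dvps}.

Chen and Hwang~\cite{chenhwang} showed that at most one extra row turns a $2d$-SM into a $d$-DM. The number of tests is roughly quadratic in $d$, so this reduction leaves room for a saving by a factor of four.

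When $d$ grows with $n$, the first question is when individual testing is optimal~\cite{eff,huanghwang,sg}. Erd\H{o}s, Frankl and F\"uredi~\cite{eff} conjectured that a $d$-DM with $t<n$ has at least $(1-o(1))d^2$ rows. This was recently proved by Huang and Liu~\cite{huangliu}; see Hu and Zhang~\cite{huzhang} for the strong form of the conjecture. Combined with~\cite{chenhwang}, it gives $(1/4-o(1))d^2$ rows for a $d$-SM with $t<n-1$. For $n\gg d^{j+1}$, the inequality of F\"uredi~\cite{furedi} and the same reduction give about $jd^2/16$ rows.

\subsection{Our contribution}

We let $d\to\infty$ and take $n$ polynomial in $d$, which includes the usual scaling $d=\Theta(n^\theta)$. The results are as follows.
\begin{itemize}[wide,labelindent=3pt]
\item With exactly $d$ defectives, testing all elements but one individually is optimal up to $n=(1+o(1))d^2$. The threshold is thus asymptotically the same as for $d$-DM.
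\item For fixed $j\ge1$ and $n\gg d^{j+1}$, every $d$-SM has at least $(4j-o(1))d^2$ rows. This is what the Plotkin bound gives for matrices made from codes by the method of~\cite{ks}. We prove it for arbitrary separable matrices. It is tight for $d^2\ll n\le8d^3$.
\item For fixed $j\ge1$ and $d^{j+1}\ll n\le d^{j+2}$, the Kautz--Singleton matrix has asymptotically the smallest maximum column weight among all $d$-SM with $O(d^2)$ rows. It also has asymptotically the fewest rows among all $d$-SM with at most that weight.
\end{itemize}
Table~\ref{tab} summarizes the bounds. For $d=\Theta(n^\theta)$ with $1/3<\theta<1$ and $\theta\ne1/2$, they determine the optimal number of tests asymptotically. In this range, neither knowing the number of defectives nor allowing an exhaustive decoder gives a first-order gain. We do not settle the comparison of rates for fixed $d$.

\begin{table*}[t]
\centering
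\caption{Number of tests for exactly $d$ defectives, up to a factor $1+o(1)$, as $d\to\infty$ with $j$ and $\eps$ fixed.}
\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
Range & Lower bound from~\cite{chenhwang,huangliu,furedi} & Lower bound, this work & Construction\\
\hline\hline
$d<n\le(1-\eps)d^2$ & $\min(n-1,\,d^2/4)$ & $\boldsymbol{n-1}$ & $n-1$\\ \hline
$d^2\ll n\le 8d^3$ & $d^2/4$ & $\boldsymbol{4d^2}$ & $4d^2$~\cite{ks}\\ \hline
$d^3\ll n\le d^4$ & $d^2/4$ & $\boldsymbol{8d^2}$ & $9d^2$~\cite{ks}\\ \hline
$d^{j+1}\ll n\le d^{j+2}$ & $\max(2,\lceil j/2\rceil)\,d^2/8$ & $\boldsymbol{4jd^2}$ & $(j+1)^2d^2$~\cite{ks}\\ \hline
the same, column weights $\le(j+1)d+1$ & --- & $\boldsymbol{(j+1)^2d^2}$ & $(j+1)^2d^2$~\cite{ks}\\ \hline
\end{tabular}
\end{table*}

\subsection{Applications}

Separable matrices are the zero-error signature codes for the OR multiple access channel. Where our bounds are tight, telling the receiver the number of active users does not shorten the signatures to first order. An explicit code with linear-time decoding is already asymptotically optimal there.

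\subsection{Paper organization}

Section~\ref{sec:prelim} contains the definitions. Section~\ref{sec:sm} states the results for $d$-SM and the covering theorem behind them. Section~\ref{sec:other} treats the other families, and Section~\ref{sec:concl} lists what remains open. The covering theorem is proved in Appendix~A, and the other theorems are derived from it in Appendix~B.

\section{Preliminaries}\label{sec:prelim}

Write $[n]=\{1,\dots,n\}$ and $x_+=\max(x,0)$. The notation $f\gg g$ means $f/g\to\infty$. We identify column $a$ of a binary $t\times n$ matrix with its support $\boldsymbol c_a\subseteq[t]$, so that Boolean sums become unions. The \textit{weight} of a row or column is its number of ones. A set $S$ of columns \textit{covers} $X\subseteq[t]$ if $X\subseteq\bigcup_{b\in S}\boldsymbol c_b$. Columns with different indices count as different columns.

\subsection{Combinatorial GT problem}

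\begin{definition}
A matrix is a \textit{$d$-SM} (a \textit{$\bar d$-SM}) if different sets of exactly $d$ (at most $d$) columns have different unions. It is a \textit{$(d,L)$-LDSM} (a \textit{$(\bar d,L)$-LDSM}) if, in addition, each such union contains at most $L$ columns. The least number of rows of a $d$-SM with $n$ columns is denoted by $\tSM(d,n)$.
\end{definition}

\begin{definition}[\cite{dr83}]
A matrix is \textit{$(d,\ell)$-list-disjunctive}, or a \textit{$(d,\ell)$-DM}, if no set of at most $d$ columns covers $\ell$ columns outside this set. A $(d,1)$-DM is called a \textit{$d$-DM}.
\end{definition}

Every $d$-DM is a $\bar d$-SM and hence a $d$-SM. In the other direction, we use only the following standard fact.

\begin{proposition}\label{prop:list}
A $d$-SM with $n>d$ columns is a $(d-1,2)$-DM.
\end{proposition}

\begin{proof}
Suppose that $S$ covers columns $a,b\notin S$ and $|S|\le d-1$. Enlarge $S$ to exactly $d-1$ columns, avoiding $a$ and $b$. Then $S\cup\{a\}$ and $S\cup\{b\}$ have the same union.
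\end{proof}

\begin{proposition}[\cite{ks}]\label{prop:ks}
For every $k\ge1$ and every prime $p>kd$, there is a $d$-DM with $p(kd+1)$ rows and $p^{k+1}$ columns of weight $kd+1$.
\end{proposition}

The columns are the graphs of the polynomials of degree at most $k$ over $\mathbb F_p$, restricted to $kd+1$ points. The least admissible prime gives $(k^2+o(1))d^2$ rows.

\section{Results for $d$-SM}\label{sec:sm}

The first theorem locates the point where individual testing stops being optimal.

\begin{theorem}\label{th:ind}
Let $\eps>0$ and let $d$ be sufficiently large. Then $\tSM(d,n)=n-1$ for $d<n\le(1-\eps)d^2$, and $\tSM(d,n)<n-1$ for $n\ge(1+\eps)d^2$.
\end{theorem}

The next two theorems concern larger $n$.

\begin{theorem}\label{th:main}
Fix an integer $j\ge1$. If $d\to\infty$ and $n\gg d^{j+1}$, then
\[
\tSM(d,n)\ge(4j-o(1))d^2 .
\]
In particular, $\tSM(d,n)=(4+o(1))d^2$ for $d^2\ll n\le8d^3$.
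\end{theorem}

\begin{theorem}\label{th:weight}
Fix an integer $j\ge1$. Let $d\to\infty$ and $d^{j+1}\ll n\le((j+1)d)^{j+2}$.
\begin{enumerate}[label=\roman*)]
\item Every $d$-SM with $n$ columns and $O(d^2)$ rows has a column of weight at least $(j+1-o(1))d$.
\item The least number of rows of a $d$-SM with $n$ columns, all of weight at most $(j+1)d+1$, is $((j+1)^2+o(1))d^2$.
\end{enumerate}
\end{theorem}

All three follow from one statement about arbitrary binary matrices. For $j\ge0$ and $w\ge1$, put
\begin{equation}\label{eq:D}
D_j(t,w)=\max_{0<s\le w}\ \frac{s}{\,j+\max(1,s^2/t)\,}.
\end{equation}
We always have $D_j(t,w)\le\sqrt t$. For $j\ge1$, we have $D_j(t,w)\le\sqrt{t/(4j)}$.

\begin{theorem}\label{th:cover}
Fix integers $j\ge0$ and $\ell\ge1$. Consider a sequence of $t\times n$ binary matrices with $t\to\infty$ and $n\gg t^{(j+1)/2}$. Suppose that no row has weight exactly one and that all column weights are at most $w$, where $w\ge1$ may vary. Then some $\ell$ columns are all covered by one set of at most
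\[
D_j(t,w)+o(\sqrt t)
\]
other columns.
\end{theorem}

The leading term does not depend on $\ell$. The reduction of~\cite{chenhwang} covers two columns separately and so loses a factor of two in $d$. Theorem~\ref{th:cover} covers both at the price of one.

\textbf{Idea of the proof.} Suppose that all columns have weight $s$. Choose $j$ ones of a column, and then a random column that contains them. On average, it contains at least about $s^2/t$ further ones of the first column. There are also enough columns to prescribe $j+1$ ones instead. If such intersections could be packed without overlap, we would obtain~\eqref{eq:D}.

The proof has four steps. We first trim the columns and group their ones into small \textit{sites}, so that rows from different sites seldom occur together. Linear programming duality then gives half of the columns a fractional cover of the right size, spread over a constant fraction of the matrix. Next we multiply the fractional covers of $\ell$ suitably chosen columns, and show that the normalized product serves all of them. Finally we round this fractional cover, with negligible loss.

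\begin{remark}
Counting subsets contained in only one column is classical~\cite{dr82,eff,furedi}. Resampling a column from a conditional distribution is a weighted form of shortening; see~\cite{ag} for this view of the Plotkin bound. Lemma~\ref{lem:kernel} chooses a gap between scales as in~\cite{afks}, and Lemma~\ref{lem:reg} is an energy increment argument in the style of~\cite{fk}. The rounding rests on Kahn's form~\cite{kahn} of the Frankl--R\"odl--Pippenger theorem.
\end{remark}

\section{Results for $\bar d$-SM and list-decoding matrices}\label{sec:other}

Let $L\ge d$. The families of $\bar d$-SM, $(d,L)$-LDSM and $(\bar d,L)$-LDSM contain all $d$-DM and consist of $d$-SM. The same is true of the strongly $d$-separable matrices of~\cite{fan}. Our lower bounds hold for $d$-SM, while the matrices of Proposition~\ref{prop:ks} are $d$-DM. This gives the following.

\begin{corollary}
Theorems~\ref{th:main} and~\ref{th:weight} remain true when $d$-SM is replaced by any of these families, or by $d$-DM.
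\end{corollary}

The lower bounds also survive a bounded number of false positives.

\begin{theorem}\label{th:list}
Fix integers $\ell,j\ge1$ and let $d\to\infty$. Consider a $(d,\ell)$-DM of size $t\times n$ with column weights at most $w$.
\begin{enumerate}[label=\roman*)]
\item If $t\le n-\ell$, then $t\ge(1-o(1))d^2$.
\item If $n\gg d^{j+1}$, then $t\ge(4j-o(1))d^2$.
\item If $n\gg d^{j+1}$ and $t=O(d^2)$, then $w\ge(j+1-o(1))d$.
\item If $n\gg d^{j+1}$ and $w\le(j+1+o(1))d$, then $t\ge((j+1)^2-o(1))d^2$.
\end{enumerate}
\end{theorem}

For $\ell=1$, part i) is the asymptotic form of the theorem of Huang and Liu~\cite{huangliu}. Their bound is more precise in that case, and we do not use it.

\section{Conclusion}\label{sec:concl}

We have determined the asymptotic number of tests for exactly $d$ defectives when $d<n\le(1-\eps)d^2$ and when $d^2\ll n\le8d^3$. For $d^{j+1}\ll n\le d^{j+2}$ with any fixed $j$, we have determined it under the column weight of the Kautz--Singleton matrix. In each case a disjunctive matrix is asymptotically optimal.

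Three questions remain open here. The first is the window in which $n/d^2$ tends to a constant larger than one. The second is the gap between $4j$ and $(j+1)^2$ for $j\ge2$ with unrestricted weights. A linear $[N,4,N-4]$ code over $\mathbb F_p$ gives a $\lfloor(N-1)/4\rfloor$-DM with $pN$ rows and $p^4$ columns. Hence any constant above $8$ for $j=2$ would improve the Plotkin bound $N\le(2+o(1))p$ for such codes. The third is the regime of fixed $d$ studied in~\cite{gpv}. Our rounding step needs intersections of bounded size, so it does not apply there.

\section*{Appendix A}

This appendix proves Theorem~\ref{th:cover}. Fix $j$, $\ell$ and a sequence of matrices as in that theorem. Put $q=\sqrt t$, so that $n\gg q^{j+1}$, and fix $\eps\in(0,1/2)$. Statements about the matrix refer to all sufficiently late members of the sequence. Constants do not depend on the matrix.

No row has weight one. Therefore any single element of a column can be covered by one other column.

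\subsection*{A.1. Kernels and sites}

\begin{lemma}\label{lem:kernel}
There is an integer $K=K(\eps)$ such that, for every function $F:\mathbb N\to(0,\infty)$, there is a constant $M_0$ with the following property. One can find an integer $M\le M_0$, a set $I$ of at least $n/2$ columns, and sets $A_a\subseteq\boldsymbol c_a$ for $a\in I$ (the \emph{kernels}), each partitioned into nonempty \emph{sites}, such that:
\begin{enumerate}[label=\textup{(K\arabic*)},leftmargin=*]
\item $\boldsymbol c_a\setminus A_a$ is covered by at most $\eps q$ columns other than $a$.
\item $|A_a|\le Kq$, $|A_a\cap A_b|\le K$ for $a\ne b$, and every site has at most $K$ elements.
\item At most $Mt$ different subsets of $[t]$ occur as sites.
\item There is a graph $G$ on $[t]$ of maximum degree at most $M_0$ that has no edge between two different sites of the same kernel. Any two distinct rows that are not adjacent in $G$ lie together in at most $F(M)n/q$ kernels.
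\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma=\eps/36$. Choose $K_1\ge1/\gamma$ with $K_1e^{-\gamma K_1}\le\gamma$, and put $K=\lceil8K_1/\gamma\rceil$. We delete elements from the columns in three stages. The \textit{price} paid by a column is the number of other columns used to cover its deleted elements.

\textbf{Heavy rows.} Let $\nu_u$ be the fraction of columns containing $u$. Call $u$ heavy if $\nu_u>K_1/q$. A sample $S_0$ of $\lceil\gamma q\rceil$ independent uniform columns misses $u$ with probability at most $e^{-\gamma q\nu_u}$. The function $xe^{-\gamma x}$ decreases for $x\ge1/\gamma$. So for some $S_0$, the sum of $\nu_u$ over the missed heavy rows is at most $tK_1e^{-\gamma K_1}/q\le\gamma q$.

Discard the columns of $S_0$, and delete the heavy rows from the other columns. We cover the deleted elements by $S_0$ and by one more column for each missed element. The total price is at most $3\gamma qn$. At most $K_1qn$ ones remain. Discard the at most $n/8$ columns that still have more than $8K_1q$ elements.

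\textbf{Large intersections.} Treat each remaining column as follows. While another column contains more than $K$ of its remaining elements, delete these elements from it. The price is at most $8K_1q/K\le\gamma q$ per column. Call the resulting sets $A'_a$. They pairwise share at most $K$ elements, and each row lies in at most $K_1n/q$ of them.

\textbf{Sites.} Let $n_{uv}$ be the number of sets $A'_a$ containing both $u$ and $v$. For a constant $\eta>0$, let $G_\eta$ join $u\ne v$ if $n_{uv}>\eta n/q$. Counting ordered pairs of sets through $u$ gives
\[
\sum_{v\ne u}n_{uv}(n_{uv}-1)\le K(K_1n/q)^2 .
\]
Since $n/q\to\infty$, the degrees of $G_\eta$ are at most $\Delta(\eta)=\lceil2KK_1^2/\eta^2\rceil$. A connected set of $s$ vertices is the vertex set of a walk with $2s-2$ steps. Hence $G_\eta$ has at most $M(\eta)t$ connected sets of size at most $K$, where $M(\eta)=(\Delta(\eta)+1)^{2K}$.

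Put $R=\lceil16K_1K/\gamma\rceil$, $\eta_0=1$ and
\[
\eta_{i+1}=\min\{\eta_i,F(M(\eta_i))\},\qquad M_0=M(\eta_R).
\]
Sum over $a$ the number of components of the induced graph $G_{\eta_i}[A'_a]$. This sum is at most $8K_1qn$ and does not increase with $i$. So for some $i<R$, it drops by at most $\gamma qn/(2K)$ in passing from $i$ to $i+1$. At most twice that many components are involved in mergers at this step.

Set $M=M(\eta_i)$ and $G=G_{\eta_{i+1}}$. The sites of $a$ are those components of $G_{\eta_i}[A'_a]$ that have size at most $K$ and are also components of $G[A'_a]$. Let $A_a$ be their union. Then (K2)--(K4) hold.

It remains to pay for the other components. Those of size at most $K$ have at most $\gamma qn$ elements in total, and we cover these one at a time. For a component of size $s>K$, cut a spanning walk with $2s-2$ steps into segments. This covers the component by at most $3s/K$ connected pieces of size at most $K$.

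A piece that lies in another column costs one, so these pieces cost at most $3\gamma qn$ in total. Any other piece lies in a single column. There are at most $Mt$ such pieces altogether, and covering them element by element costs at most $KMt=o(qn)$.

The total price of the three stages is at most $9\gamma qn=\eps qn/4$. Discard the at most $n/4$ columns whose price exceeds $\eps q$. At least $n-o(n)-n/8-n/4\ge n/2$ columns remain.
\end{proof}

\subsection*{A.2. A fractional cover of one column}

Take kernels as in Lemma~\ref{lem:kernel}; the function $F$ will be chosen later. Put $N=|I|$ and
\[
D=D_j(t,w)+\eps q .
\]
Let $a,b\in I$ be distinct. A \textit{portion of $a$ in $b$} is a set $Q\subseteq A_a\cap A_b$ such that every site of $A_a$ either lies in $Q$ or meets $Q$ in at most one element. The only portion of $a$ in $a$ is the empty set.

A \textit{$C$-strategy} for $a$ is a random pair $(b,Q)$, where $Q$ is a portion of $a$ in $b$, and $b$ takes each value in $I$ with probability at most $C/N$. Its \textit{deficiency} is
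\[
\sum_{u\in A_a}\bigl(1-D\Pr[u\in Q]\bigr)_+ .
\]

\begin{lemma}\label{lem:frac}
There is $C\ge1$, depending only on $j,\eps,K,M$, such that at least half of the columns in $I$ have a $C$-strategy of deficiency at most $\eps q$.
\end{lemma}

\begin{proof}
Put $\kappa=K/\eps$, $\xi=\eps/(4\kappa)$ and
\[
C=1+2(K\kappa^2M)^{j+1}/\xi .
\]
Let $J$ be the set of columns in $I$ with no such strategy, and suppose that $|J|\ge N/2$.

\textbf{Duality.} The deficiency is the maximum of $z(A_a)-D\,\E z(Q)$ over $z\in[0,1]^{A_a}$, where $z(X)=\sum_{u\in X}z(u)$. The distributions of $C$-strategies form a compact convex set. By the minimax theorem, each $a\in J$ has a single $z$ for which this expression exceeds $\eps q$ under all $C$-strategies.

Put $y_a=z/z(A_a)$, extended by zero to $[t]$. Then $y_a$ is a probability vector with entries at most $1/(\eps q)$, and
\begin{equation}\label{eq:dual}
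\E\,y_a(Q)\le1/D\quad\text{for every $C$-strategy for $a$}.
\end{equation}
Let $\Phi(a,b)$ be the largest value of $y_a(Q)$ over the portions of $a$ in $b$. By (K2), $\Phi(a,b)\le\kappa/q$, and $y_a(P)\le\kappa/q$ for each site $P$ of $A_a$.

\textbf{Two experiments.} For $k\in\{j,j+1\}$, experiment $k$ is the following. Choose $a\in J$ uniformly. Choose sites $P_1,\dots,P_k$ of $A_a$ independently, taking a site $P$ with probability $y_a(P)$. Let $\bP=(P_1,\dots,P_k)$, viewed as a tuple of subsets of $[t]$, and let $U=\bigcup_iP_i$. Finally, draw $b$ from the conditional distribution of $a$ given $\bP$.

Given $\bP$, the columns $a$ and $b$ are independent and identically distributed, and each $P_i$ is a site of both. We write $\E_k$ for the expectation in experiment $k$.

The tuple $\bP$ takes at most $(Mq^2)^k$ values. Each value of $(a,\bP)$ has probability at most $\frac2N(\kappa/q)^k$. Therefore
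\begin{equation}\label{eq:diag}
\Pr[a=b]\le\tfrac2N(\kappa Mq)^k=o(q^{k-j-1}).
\end{equation}

\textbf{Upper bound on $\E_k\Phi$.} Let $\mathcal T$ be the event that $\bP$ takes a value of probability at least $\xi(Mq^2)^{-k}$. It fails with probability at most $\xi$. Two distinct columns $a_0,b_0$ have at most $K$ common sites, so
\begin{multline*}
\Pr[\mathcal T,\ b=b_0\mid a=a_0]\\
\le K^k\Bigl(\frac\kappa q\Bigr)^{k}\cdot\frac2N\Bigl(\frac\kappa q\Bigr)^{k}\cdot\frac{(Mq^2)^k}{\xi}\le\frac{C-1}{N}.
\end{multline*}
Condition on $a=a_0$. If $\mathcal T$ holds and $b\ne a_0$, output $b$ with a best portion. Otherwise output a uniform column of $I$ with the empty portion. This is a $C$-strategy for $a_0$. By~\eqref{eq:dual} and $\Phi(a,a)=0$,
\begin{equation}\label{eq:upper}
\E_k\Phi\le\frac1D+\frac{\xi\kappa}{q}=\frac1D+\frac{\eps}{4q}.
\end{equation}

\textbf{Lower bound on $\E_k\Phi$.} For $u$ in a site $P$ of $A_a$, put
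\[
m_a(u)=y_a(P),\qquad v_a(u)=y_a(u)^2/m_a(u).
\]
Set $m_a(u)=0$ for $u\notin A_a$, and $v_a(u)=0$ whenever $y_a(u)=0$. Note that $v_a\le y_a$. If $X$ is a nonempty subset of one site, then $v_a(X)\le\max_{u\in X}y_a(u)$.

For $b\ne a$, form a portion from $U$ and, in each other site $P$ of $A_a$ that meets $A_b$, an element of $P\cap A_b$ with the largest $y_a$. This shows that
\begin{equation}\label{eq:phi}
\Phi(a,b)\ge y_a(U)+v_a(A_b\setminus U)\qquad(a\ne b).
\end{equation}
Define
\[
\beta=\E\sum_Py_a(P)^2=\E\sum_uy_a(u)m_a(u),
\]
where $P$ ranges over the sites of $A_a$. The value of $\beta$ is the same in both experiments. A kernel has at most $\min(w,Kq)$ sites, so $s=1/\beta$ satisfies $s\le\min(w,Kq)$. Allowing for repetitions among the $P_i$, we get
\[
\E_k\,y_a(U)\ge k\beta-\binom k2(\kappa/q)^2 .
\]

In experiment $j+1$, keep only the first term of~\eqref{eq:phi}. This term is $O(1/q)$, and $\Pr[a=b]=o(1)$ by~\eqref{eq:diag}. Hence
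\begin{equation}\label{eq:low1}
\E_{j+1}\Phi\ge(j+1)\beta-o(1/q).
\end{equation}
In experiment $j$, keep both terms. Their sum is at most $1$ even when $a=b$, and now $\Pr[a=b]=o(1/q)$. Put $\nu(u)=\Pr[u\in A_a\mid\bP]$. Conditional independence gives
\begin{equation}\label{eq:low2}
\E_j\Phi\ge j\beta+\alpha-o(1/q),
\end{equation}
where $\alpha=\E_j\sum_{u\notin U}\nu(u)v_a(u)$.

We claim that $\alpha\beta\ge(1-o(1))/t$. Put $\bar y(u)=\E_j[y_a(u)\mid\bP]$. Since $y_a(u)=0$ for $u\notin A_a$, H\"older's inequality gives
\[
\nu(u)^{1/2}\,\E_j[y_a(u)^{3/2}\mid\bP]\ge\bar y(u)^{3/2}.
\]
Also $\sum_{u\notin U}\bar y(u)\ge1-j\kappa/q$. The Cauchy--Schwarz inequality and the convexity of $x^{3/2}$ now give
\begin{align*}
\sqrt{\alpha\beta}&\ge\E_j\sum_{u\notin U}\nu(u)^{1/2}y_a(u)^{3/2}\\
&\ge\E_j\sum_{u\notin U}\bar y(u)^{3/2}\ge\frac{(1-j\kappa/q)^{3/2}}{\sqrt t}.
\end{align*}
This proves the claim. As $s\le Kq$, it follows that $\alpha\ge s/t-o(1/q)$.

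\textbf{The contradiction.} By~\eqref{eq:low1} and~\eqref{eq:low2}, one of the two experiments has
\[
\E_k\Phi\ge\frac{j+\max(1,s^2/t)}{s}-o(1/q).
\]
Since $s\le w$, this is at least $1/D_j(t,w)-o(1/q)$. But $D_j(t,w)\le q$ implies
\[
\frac1{D_j(t,w)}-\frac1D\ge\frac{\eps}{2q},
\]
which contradicts~\eqref{eq:upper}.
\end{proof}

\subsection*{A.3. Removing correlations}

\begin{lemma}\label{lem:reg}
Let $I$ and $J$ be nonempty finite sets, let $f_a:I\to[0,C]$ for $a\in J$, and let $r\ge1$ be an integer. There is $J'\subseteq J$ with $|J'|\ge2^{-r}|J|/3$ and the following property. If $\Gamma(b,b')$ is the covariance of $f_a(b)$ and $f_a(b')$ for uniform $a\in J'$, then
\[
\E_{b,b'}\,\Gamma(b,b')^2\le C^4\sqrt{3/r},
\]
where $b,b'\in I$ are independent and uniform.
\end{lemma}

\begin{proof}
Work in $L^2(I)$ with the uniform probability measure. For a nonempty set $J'\subseteq J$, let $\bar f$ be the mean of its functions. Let $\lambda$ be the largest eigenvalue of their covariance operator, with unit eigenvector $\phi$. The operator is positive semidefinite with trace at most $C^2$, so $\E\,\Gamma^2\le\lambda C^2$.

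The variable $Y_a=\langle f_a-\bar f,\phi\rangle$ satisfies $|Y_a|\le C$ and $\E Y_a^2=\lambda$. Split $J'$ into the parts $\{Y_a\ge0\}$ and $\{Y_a<0\}$. The average of $\|\bar f\|^2$ over the parts, weighted by size, exceeds its old value by at least $(\E|Y_a|)^2\ge\lambda^2/C^2$.

Start from the partition $\{J\}$ and split all parts in this way, $r$ times. The weighted average of $\|\bar f\|^2$ stays in $[0,C^2]$. So in one of these partitions, the weighted average of $\lambda^2$ is at most $C^4/r$. Its parts with $\lambda^2>3C^4/r$ hold at most a third of $J$. It has at most $2^r$ parts, so those smaller than $2^{-r}|J|/3$ also hold at most a third of $J$. Any other part can serve as $J'$.
\end{proof}

\subsection*{A.4. Rounding}

Let $x$ be a nonnegative weighting of the edges of a hypergraph on $V$. Write $|x|$ for the total weight and $x(u)$ for the weight of the edges containing $u$. Put $\df(x)=\sum_{u\in V}(1-x(u))_+$. We use the following known result.

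\begin{proposition}[\cite{kahn}; see also~\cite{kahnkayll}]\label{prop:kahn}
For every $k$ and $\gamma>0$, there is $\delta_0>0$ with the following property. Suppose that all edges have size at most $k$, that $x(u)\ge1$ for all $u$, and that any two distinct vertices lie together in edges of total weight at most $\delta_0$. Then $V$ is a union of at most $(1+\gamma)|x|$ edges.
\end{proposition}

Two elements of one site may lie together in edges of large weight, so we need an extension.

\begin{lemma}\label{lem:round}
For every $k$ and $\eps'\in(0,1)$, there is $\delta>0$ with the following property. Let $V$ be partitioned into sites. Suppose that every edge has size at most $k$ and contains each site that it meets in more than one element. Suppose also that, for any two different sites, the edges meeting both have total weight at most $\delta$. Then $V$ is a union of at most
\[
|x|+\df(x)+\eps'|V|
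\]
sets, each of which is an edge or a singleton.
\end{lemma}

\begin{proof}
We may assume that all weights are positive and that $|x|\le|V|$. Put $\gamma=\eps'/7$. For a site $P$, let $\beta_P$ be the weight of the edges containing $P$. Put $p_P=0$ if $\beta_P=0$. Otherwise let $p_P$ be the point of $[\gamma,1-\gamma]$ nearest to $\beta_P$.

Independently contract each site $P$ to one vertex with probability $p_P$. Keep an edge $e$ if all sites that it contains are contracted and none of the other sites that it meets is. This happens with probability $\pi_e\ge\gamma^k$. Give a kept edge the weight $x'(e)=x(e)/\pi_e$. Then $\E|x'|=|x|$.

Given that $P$ is contracted, the mean weight at the new vertex is $\beta_P/p_P$. Given that it is not, the mean weight at $u\in P$ is $(x(u)-\beta_P)/(1-p_P)$. If the weights were equal to these means, the expected contribution of $P$ to $\df(x')$ would be
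\[
(p_P-\beta_P)_++\sum_{u\in P}\bigl(1-p_P-x(u)+\beta_P\bigr)_+ .
\]
The first term is at most $\gamma$. The term of $u$ is at most $(1-x(u))_+$ if $\beta_P\le1-\gamma$, and at most $\gamma$ otherwise. The sum over all sites is therefore at most $\df(x)+2\gamma|V|$.

Now we bound the fluctuations. Condition on the status of $P$ and let $u\in P$. Two edges through $u$ are kept independently unless they meet a common site other than $P$. So the weight at the vertex representing $u$ has conditional variance at most $\gamma^{-2k}k\delta\,x(u)$. The fluctuations thus add at most
\[
\gamma^{-k}\sum_{u\in V}\sqrt{k\delta\,x(u)}\le\gamma^{-k}k\sqrt\delta\,|V|
\]
to $\E\df(x')$. This is at most $\gamma|V|$ if $\delta$ is small. Hence some outcome has
\[
|x'|+\df(x')\le|x|+\df(x)+3\gamma|V|.
\]

Add one-vertex edges of total weight $\df(x')$, so that every vertex has weight at least $1$. Two vertices of a kept edge come from different sites, so all pair weights are at most $\gamma^{-k}\delta$. For small $\delta$, Proposition~\ref{prop:kahn} gives a cover of size at most
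\[
(1+\gamma)\bigl(|x'|+\df(x')\bigr)\le|x|+\df(x)+7\gamma|V|.
\]
If this cover uses an added edge that is a contracted site $P$, replace it by an original edge containing $P$. Such an edge exists because $\beta_P>0$.
\end{proof}

\subsection*{A.5. Proof of Theorem~\ref{th:cover}}

\begin{proof}
\textbf{Choice of constants.} Take $K=K(\eps)$ from Lemma~\ref{lem:kernel}. Take $\delta$ from Lemma~\ref{lem:round} with $k=\ell K$ and $\eps'=\eps/(\ell K)$. For each $M$, let $C=C(M)$ be the constant of Lemma~\ref{lem:frac}, and put
\[
C_1=C(C/\eps)^\ell,\qquad F(M)=\frac{\delta}{6K^2C_1}.
\]
Apply Lemma~\ref{lem:kernel} with this $F$, and then Lemma~\ref{lem:frac}. As $M\le M_0$, all constants that depend on $M$ stay bounded.

We obtain a set $J\subseteq I$ of at least $N/2$ columns, each with a $C$-strategy of deficiency at most $\eps q$. Modify each strategy: with probability $\eps$, output a uniform column of $I$ and the empty portion instead. Write $\Pr_a$ for the modified strategy of $a$. Put
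\[
f_a(b)=N\Pr\nolimits_a[b]\in[\eps,C],\qquad D'=\frac{D}{1-\eps}\le3q .
\]
Then
\begin{equation}\label{eq:def}
\sum_{u\in A_a}\bigl(1-D'\Pr\nolimits_a[u\in Q]\bigr)_+\le\eps q\qquad(a\in J).
\end{equation}
Apply Lemma~\ref{lem:reg} with a large constant $r$, specified below. It gives $J'\subseteq J$ with $|J'|=\Omega(n)$. Let $\bar f\ge\eps$ be the mean of $f_a$ over $J'$.

Let $\rho_u$ be the fraction of $a\in J'$ with $u\in A_a$. The sum of the $\rho_u^2$ is the mean intersection size of two independent kernels from $J'$. By (K2),
\begin{equation}\label{eq:rho}
\sum_u\rho_u^2\le K+\frac{Kq}{|J'|}\le2K .
\end{equation}

\textbf{The common fractional cover.} Choose $a_1,\dots,a_\ell\in J'$ independently and uniformly. Let $V=\{(i,u):u\in A_{a_i}\}$, with the sites inherited from the kernels. For $b\in I$ and portions $Q_i$ of $a_i$ in $b$, give the edge $\bigcup_i\{i\}\times Q_i$ the weight
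\[
\frac{D'}{N}\,\bar f(b)\prod_{i=1}^{\ell}\frac{f_{a_i}(b)}{\bar f(b)}\Pr\nolimits_{a_i}[Q_i\mid b].
\]
We say that this edge \textit{belongs to $b$}, and we call the weighting $x$. Every edge has at most $\ell K$ elements. The edges belonging to one column have total weight at most $D'C_1/N$. By independence, $\E|x|=D'$.

We next bound $\E\df(x)$. Condition on $a_1$ and let $u\in A_{a_1}$. With $b$ uniform in $I$, we have $x(1,u)=D'\,\E_b[g(b)h(b)]$, where
\[
g(b)=f_{a_1}(b)\Pr\nolimits_{a_1}[u\in Q\mid b],\qquad
h(b)=\prod_{i\ge2}\frac{f_{a_i}(b)}{\bar f(b)} .
\]
Here $0\le g(b)\le C\,\mathbf 1[u\in A_b]$. Each $h(b)$ has mean $1$ over $a_2,\dots,a_\ell$. So the conditional mean of $x(1,u)$ is $D'\Pr_{a_1}[u\in Q]$.

The covariance of $h(b)$ and $h(b')$ is
\[
\Bigl(1+\frac{\Gamma(b,b')}{\bar f(b)\bar f(b')}\Bigr)^{\ell-1}-1 .
\]
The base of this power lies in $[0,(C/\eps)^2]$. The covariance is therefore at most $\ell(C/\eps)^{2\ell}\eps^{-2}|\Gamma(b,b')|$ in absolute value. Hence the conditional variance of $x(1,u)$ is at most
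\[
\sigma_u^2=C_2\,q^2\,\E_{b,b'}\bigl[\mathbf 1[u\in A_b\cap A_{b'}]\,|\Gamma(b,b')|\bigr],
\]
where $C_2$ depends only on $C,\eps,\ell$. Sum over $u$, using (K2) and treating the case $b=b'$ separately:
\[
\sum_u\sigma_u^2\le C_2\,q^2\Bigl(KC^2(3/r)^{1/4}+\frac{KqC^2}{N}\Bigr).
\]
Since $q/N\to0$, we can fix $r$ so that this is at most $\eps^2q^2/(2K)$. Then~\eqref{eq:rho} and the Cauchy--Schwarz inequality give $\sum_u\rho_u\sigma_u\le\eps q$.

Together with~\eqref{eq:def}, this shows that the vertices $(1,u)$ contribute at most $2\eps q$ to $\E\df(x)$. By symmetry,
\[
\E\df(x)\le2\ell\eps q .
\]

\textbf{Choice of the columns.} Call a site of $a_i$ \textit{exceptional} if one of its rows is equal or $G$-adjacent to a row of $A_{a_{i'}}$ for some $i'\ne i$. Let $X$ be the number of elements of $V$ in exceptional sites. Then
\[
\E X\le K\ell^2(M_0+1)\sum_u\rho_u^2=O(1).
\]

For $a\in J'$, fix a set $S_a$ consisting of $a$, the columns in (K1), and, for each $u\in A_a$, one column other than $a$ that contains $u$. Then $|S_a|=O(q)=o(|J'|)$. So with probability $1-o(1)$,
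\begin{equation}\label{eq:free}
a_{i'}\notin S_{a_i}\quad\text{for all }i\ne i' .
\end{equation}
The variable $|x|+\df(x)+X$ is nonnegative. Hence we can fix $a_1,\dots,a_\ell$ that satisfy~\eqref{eq:free} and
\[
|x|+\df(x)+X\le D'+2\ell\eps q+o(q).
\]
By~\eqref{eq:free}, these $\ell$ columns are distinct.

\textbf{Rounding.} Remove the edges that belong to $a_1,\dots,a_\ell$. Their total weight is $O(q/N)$, so $\df(x)$ grows by $o(1)$. Then remove the exceptional sites from $V$ and from all edges.

Rows from two different remaining sites are distinct and not adjacent in $G$. By (K4), at most $K^2F(M)n/q$ kernels meet both sites. So the edges meeting both sites have total weight at most
\[
K^2F(M)\,\frac nq\cdot\frac{D'C_1}{N}\le6K^2C_1F(M)=\delta .
\]
Apply Lemma~\ref{lem:round}, noting that $|V|\le\ell Kq$, and add the $X$ exceptional elements as singletons. This covers the original set $V$ by at most $D'+(2\ell+1)\eps q+o(q)$ edges and singletons.

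Replace each edge by the column to which it belongs. Replace each singleton $(i,u)$ by the column of $S_{a_i}$ chosen for $u$. Finally, add the at most $\ell\eps q$ columns from (K1). None of these columns is among $a_1,\dots,a_\ell$, and together they cover $\boldsymbol c_{a_1},\dots,\boldsymbol c_{a_\ell}$. Their number is at most
\[
\frac{D_j(t,w)+\eps q}{1-\eps}+(3\ell+1)\eps q+o(q).
\]
Since $D_j(t,w)\le q$ and $\eps$ is arbitrary, the theorem follows.
\end{proof}

\section*{Appendix B}

\subsection*{B.1. Proof of Theorem~\ref{th:list}}

\begin{proof}
As long as some row has weight one, delete the column that contains it. Each deletion turns at least one nonzero row into a zero row, so at most $t$ columns are deleted. The pruned matrix is a $(d,\ell)$-DM with no row of weight one.

i) Remove the zero rows of the pruned matrix, and let its size be $t'\times n'$. Then $n'-t'\ge n-t\ge\ell$. Choose one column for each row. These at most $t'$ columns cover all the others, of which there are at least $\ell$. So $t'>d$.

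It follows that $t'\to\infty$ and $n'\gg\sqrt{t'}$. Theorem~\ref{th:cover} with $j=0$ gives $d<(1+o(1))\sqrt{t'}$, and $t\ge t'$.

ii)--iv) By passing to a subsequence, we may assume that $t=O(d^2)$. Then $t=o(n)$, and part i) gives $t=\Theta(d^2)$. The pruned matrix, with its zero rows retained, has $(1-o(1))n\gg t^{(j+1)/2}$ columns. By Theorem~\ref{th:cover}, there is $s\in(0,w]$ with
\begin{equation}\label{eq:final}
s\ge(1-o(1))\,d\,\bigl(j+\max(1,s^2/t)\bigr).
\end{equation}
Since $j+s^2/t\ge2s\sqrt{j/t}$, we get $\sqrt t\ge(2\sqrt j-o(1))d$, which is ii). Inequality~\eqref{eq:final} also gives $w\ge s\ge(j+1-o(1))d$, which is iii).

If moreover $w\le(j+1+o(1))d$, then $s=(j+1+o(1))d$, and~\eqref{eq:final} forces $s^2/t\le1+o(1)$. This is iv).
\end{proof}

\subsection*{B.2. Proofs of Theorems~\ref{th:ind}, \ref{th:main} and~\ref{th:weight}}

\begin{proof}
By Proposition~\ref{prop:list}, Theorem~\ref{th:list} applies to every $d$-SM with $n>d$, with $\ell=2$ and with $d-1$ in place of $d$. Part i) shows that $t\le n-2$ is impossible when $n\le(1-\eps)d^2$ and $d$ is large. Parts ii)--iv) give the lower bounds of Theorems~\ref{th:main} and~\ref{th:weight}.

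Since the number of defectives is known, it suffices to test all elements but one individually. Thus $\tSM(d,n)\le n-1$.

Let $p$ be the least prime above $d$. The lines of the affine plane of order $p$ form a $d$-DM with $p^2$ rows and $p^2+p=(1+o(1))d^2$ columns. Testing any further elements individually gives $\tSM(d,n)\le n-p<n-1$ for $n\ge(1+\eps)d^2$ and large $d$. This proves Theorem~\ref{th:ind}.

The upper bounds in Theorems~\ref{th:main} and~\ref{th:weight} follow from Proposition~\ref{prop:ks} with $k=2$ and $k=j+1$, respectively.
\end{proof}

\end{document}
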